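# A Short Proof of the Fixed Point Theorem for Bregman-Type Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $h$ be a norm × weak\* continuous convex representation of a maximally monotone operator on a Banach space, the operator being single-valued on its domain. We give a short proof that the $h$-projection onto a nonempty compact convex set, composed with a continuous mapping from that set into the domain of the operator, has a fixed point. The key observation is that the continuity of $h$ forces the space to be finite dimensional. Only convexity and Brouwer's theorem are needed after that.

**Keywords** Bregman distance · Convex representation · Maximally monotone operator · Brouwer's theorem

**Mathematics Subject Classification** 47H10 · 47H05

## 1 Introduction and Preliminaries

The starting point of this note is the article [8] by Martínez-Legaz, Tamadoni Jahromi and Naraghirad, which studies projections with respect to the Bregman-type distances of Burachik and Martínez-Legaz [4]. Its main result, [8, Theorem 17], is a fixed point theorem modeled on Fan's best approximation theorem [6, Theorem 2].

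The proof in [8], the only one we know of, first treats the continuity of the operator. This involves a description of the recession cones of its values, the local boundedness theorem for monotone operators, the closedness of the graph and the Banach–Alaoglu theorem. A separate estimate then handles the duality pairing, and Fan's geometric lemma [5, Lemma 4] gives the fixed point.

Our purpose is to prove the theorem without any of these tools. We show that its hypotheses can hold only in finite dimensions. There the pairing is automatically continuous, and the continuity of the operator follows from one convexity inequality. This also closes a gap, since the continuity statement used in [8] fails in general Banach spaces (see Remark 7). Beyond basic facts on normed spaces, we rely only on the following result, which is itself a special case of the theorem to be proved (see Remark 8).

**Lemma 1** (Brouwer [2]) *Every continuous mapping of a nonempty compact convex subset of a finite-dimensional normed space into itself has a fixed point.*

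In what follows, $E$ is a real Banach space, $E^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is the duality pairing. The norm × weak\* topology on $E\times E^*$ is the product of the norm topology of $E$ and the weak\* topology of $E^*$. Continuous functions may take the value $+\infty$, the set $\mathbb{R}\cup\{+\infty\}$ carrying its order topology. For $S:E\rightrightarrows E^*$, we write $\operatorname{dom}(S):=\{x\in E: Sx\neq\emptyset\}$.

**Definition 2** (see [8, Definition 2]) For a maximally monotone operator $S:E\rightrightarrows E^*$, let $H(S)$ be the set of convex, norm × weak\* lower semicontinuous functions $h:E\times E^*\to\mathbb{R}\cup\{+\infty\}$ whose gap
$$\Delta(x,x^*):=h(x,x^*)-\langle x,x^*\rangle$$
satisfies
$$\Delta\ge 0\qquad\text{and}\qquad \Delta(x,x^*)=0\iff x^*\in Sx. \tag{1}$$

Since the pairing is bilinear, $\Delta$ is convex in each variable separately.

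**Definition 3** [4, 8] Let $h\in H(S)$, with $S$ single-valued on $\operatorname{dom}(S)$. For $x\in E$, $y\in\operatorname{dom}(S)$ and a nonempty set $X\subseteq E$, the Bregman-type distance and the $h$-projection are
$$D_h(x,y):=\Delta(x,Sy),\qquad P_X^h(y):=\Big\{x\in X: D_h(x,y)=\inf_{z\in X}D_h(z,y)\Big\}.$$

Section 2 draws two consequences from the continuity of $h$. Section 3 contains the fixed point theorem, followed by some remarks that play no part in its proof.

## 2 Consequences of the Continuity of a Representation

It is well known that the pairing is not norm × weak\* continuous in infinite dimensions; for related pathologies of monotone operators, see [1]. The usual argument for this fact also applies to any function that majorizes the pairing and is finite somewhere.

**Lemma 4** (Dimension of $E$) *Let $S:E\rightrightarrows E^*$ be maximally monotone. If some $h\in H(S)$ is norm × weak\* continuous, then $E$ is finite dimensional.*

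**Proof** Take $(a,a^*)$ in the graph of $S$. By (1), $h(a,a^*)$ is finite, so $h$ is bounded above by some $M\in\mathbb{R}$ on a neighborhood of $(a,a^*)$. This neighborhood contains a set $B\times(a^*+L)$, where $B$ is an open ball centered at $a$ and
$$L=\{v\in E^*:\langle e_1,v\rangle=\dots=\langle e_k,v\rangle=0\}$$
for some $e_1,\dots,e_k\in E$. For $x\in B$ and $v\in L$, we get from (1)
$$\langle x,a^*\rangle+t\langle x,v\rangle\le h(x,a^*+tv)\le M\qquad\forall t\in\mathbb{R}.$$
Hence $v$ vanishes on $B$, so $v=0$. Thus the linear map $v\mapsto(\langle e_i,v\rangle)_{i=1}^k$ from $E^*$ to $\mathbb{R}^k$ is injective. Therefore $E^*$, and with it $E$, is finite dimensional. $\square$

In the situation of Lemma 4, the weak\* and norm topologies of $E^*$ coincide, so $\Delta:E\times E^*\to[0,+\infty]$ is jointly continuous.

The conclusion of the next lemma is classical in finite dimensions. We obtain it directly from (1) by a standard device for comparing minimizers of convex functions, found for instance in Hjort and Pollard [7, Lemma 2].

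**Lemma 5** (Continuity of $S$) *Let $S:E\rightrightarrows E^*$ be maximally monotone and single-valued on $\operatorname{dom}(S)$. If some $h\in H(S)$ is norm × weak\* continuous, then $S$ is continuous on $\operatorname{dom}(S)$.*

**Proof** Otherwise, there are $\varepsilon>0$ and $y_n\to y$ in $\operatorname{dom}(S)$ with $\|Sy_n-Sy\|\ge\varepsilon$ for all $n$. Let $p_n$ be the point of the segment $[Sy,Sy_n]$ at distance $\varepsilon$ from $Sy$. By Lemma 4, we may assume that $p_n\to p$. The function $\Delta(y_n,\cdot)$ is convex, nonnegative, and zero at $Sy_n$, so
$$\Delta(y_n,p_n)\le\Delta(y_n,Sy).$$
In the limit, $\Delta(y,p)\le\Delta(y,Sy)=0$. By (1), $p=Sy$, which contradicts $\|p-Sy\|=\varepsilon$. $\square$

## 3 Fixed Points of Compositions with Bregman-Type Projections

The following is [8, Theorem 17], without the assumption made there that $\operatorname{dom}(S)$ is convex. The weighted average in the proof is the partition of unity construction of Browder [3].

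**Theorem 6** (Fixed points of $P_X^h\circ f$) *Let $S:E\rightrightarrows E^*$ be maximally monotone and single-valued on $\operatorname{dom}(S)$, and let $h\in H(S)$ be norm × weak\* continuous. If $X\subseteq E$ is nonempty, convex and norm compact, and $f:X\to\operatorname{dom}(S)$ is norm-to-norm continuous, then there exists $x_0\in X$ such that $x_0\in P_X^h(f(x_0))$.*

**Proof** By Lemmas 4 and 5, $E$ is finite dimensional and
$$\varphi(x,y):=D_h(x,f(y))=\Delta(x,Sf(y))$$
is a continuous function from $X\times X$ to $[0,+\infty]$. It is convex in $x$.

Suppose that $P_X^h\circ f$ has no fixed point. Then the relatively open sets
$$U_x:=\{y\in X:\varphi(x,y)<\varphi(y,y)\},\qquad x\in X,$$
cover $X$. Choose a finite subcover $U_{x_1},\dots,U_{x_m}$. Each $X\setminus U_{x_i}$ is closed and contains $x_i$. Hence $w_i(y):=\operatorname{dist}(y,X\setminus U_{x_i})$ is finite and continuous on $X$, and is positive exactly on $U_{x_i}$. By Lemma 1, the continuous mapping
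$$T:X\to X,\qquad T(y):=\frac{\sum_{i=1}^m w_i(y)\,x_i}{\sum_{i=1}^m w_i(y)},$$
has a fixed point $y$. This point is a convex combination of those $x_i$ for which $y\in U_{x_i}$. By the convexity of $\varphi(\cdot,y)$,
$$\varphi(y,y)\le\max\{\varphi(x_i,y): y\in U_{x_i}\}<\varphi(y,y),$$
a contradiction. $\square$

**Remark 7** The proof in [8] uses [8, Proposition 15], which asserts that every maximally monotone operator that is single-valued on its domain is norm-to-weak\* continuous. This fails without a further hypothesis.

On $E=\ell^2$, let $Sx:=(nx_n)_{n\ge1}$, with domain $\{x\in\ell^2:(nx_n)_{n\ge1}\in\ell^2\}$. This operator is monotone. To check maximality, let $(z,z^*)$ be monotonically related to its graph, and put $x_n:=(z_n+z_n^*)/(1+n)$. Then $x\in\operatorname{dom}(S)$ and $x+Sx=z+z^*$, so
$$0\le\langle z-x,z^*-Sx\rangle=-\|z-x\|^2.$$
Thus $(z,z^*)=(x,Sx)$. However, if $u_n$ is the $n$th unit vector, then $u_n/\sqrt n\to0$, while $S(u_n/\sqrt n)=\sqrt n\,u_n$ is unbounded and hence not weakly convergent.

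By Lemma 4, this operator has no norm × weak\* continuous representation, so it does not conflict with Theorem 6.

**Remark 8** Take $E=\mathbb{R}^n$ with the Euclidean norm, $S$ the identity, and $h(x,x^*):=\frac12\|x\|^2+\frac12\|x^*\|^2$. Then $D_h(x,y)=\frac12\|x-y\|^2$, and $P_X^h\circ f=f$ whenever $f(X)\subseteq X$. Theorem 6 therefore contains Lemma 1, so any proof of it also proves Brouwer's theorem.

**Remark 9** By Lemma 4, neither Theorem 6 nor [8, Theorem 17] covers the infinite-dimensional case of Fan's theorem [6]. To obtain a statement that applies in infinite dimensions, replace the continuity hypothesis of Theorem 6 by the assumptions that $h$ is norm × norm continuous and $S$ is norm-to-norm continuous on $\operatorname{dom}(S)$. Then $\varphi$ is again continuous, and the same proof works, with Lemma 1 applied to the restriction of $T$ to the convex hull of $x_1,\dots,x_m$. With $S$ and $h$ given by the formulas of Remark 8, this variant yields Fan's theorem in Hilbert spaces.

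## 4 Conclusions

A maximally monotone operator can have a norm × weak\* continuous convex representation only if the underlying space is finite dimensional. Once this is noticed, the fixed point theorem of [8] follows from one convexity inequality and one application of Brouwer's theorem. The proof uses no theorem on monotone operators, allows $h$ to take the value $+\infty$, and does not require the domain of the operator to be convex.
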